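# Backward Gauss-Seidel GMRES for Normal and Nearly Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of modified Gram-Schmidt in the Arnoldi process is a forward Gauss-Seidel sweep on the normal equations of a projection. It loses orthogonality as GMRES converges, and Thomas et al. (2022) repair this with a second sweep. We ask what happens if a single sweep is run backward, from the newest Krylov vector to the oldest. Let $\varepsilon$ be the unit roundoff and $\gamma$ the smallest subdiagonal entry of the Hessenberg matrix after $m$ steps. For normal $A$ we prove that the loss of orthogonality is $\mathcal O(\varepsilon)\|A\|_2/\gamma$, however small the residual becomes, provided that $\mathcal O(\varepsilon)(\|A\|_2/\gamma)^2<1$. For general $A$ the same holds with $\|A\|_2/\gamma$ multiplied, in both places, by a growth factor $G\le\exp(\sqrt m\,\mathrm{dep}(A)/\gamma)$, where $\mathrm{dep}(A)$ is Henrici's departure from normality. Tridiagonal examples attain this growth as $\varepsilon\to0$, so the backward sweep can be exponentially unstable far from normality. No other fixed order of the projections satisfies the underlying one-step bound. For normal $A$, a second sweep at the steps where the norm falls below order $\sqrt\varepsilon\|A\|_2$ keeps the basis semi-orthogonal until numerical breakdown. The resulting GMRES method is backward stable if $A$ is also numerically nonsingular.

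## 1. Introduction

Let $A$ be a real or complex $n\times n$ matrix, and let $Ax=b$ be solved by GMRES [16] from the initial guess zero. With $\rho=\|b\|_2$ and $v_1=b/\rho$, the Arnoldi process produces

$$
AV_k=V_{k+1}H_{k+1,k},\qquad \gamma_i:=h_{i,i-1}. \tag{1.1}
$$

The iterate is $x_k=V_ky_k$, where $y_k$ minimizes the Arnoldi residual $\|\rho e_1-H_{k+1,k}y\|_2$. An implementation is backward stable if some computed iterate $\bar x_k$, $k\le n$, satisfies

$$
\beta(\bar x_k):=\frac{\|b-A\bar x_k\|_2}{\|b\|_2+\|A\|_2\|\bar x_k\|_2}=\mathcal O(\varepsilon). \tag{1.2}
$$

In finite precision, step $k$ commits an error of order $\varepsilon\|A\|_2$ and then divides by $\gamma_{k+1}$. A local loss of orthogonality of order $\varepsilon\|A\|_2/\gamma_{k+1}$ is therefore to be expected from one pass of Gram-Schmidt; see, e.g., Lund and Schweitzer [11, §3]. The errors inherited from earlier steps are usually far larger. For modified Gram-Schmidt (MGS), the analysis of Björck [1] and Björck and Paige [2] gives the bound $\mathcal O(\varepsilon)\kappa(B_k)$, where $B_k=[b,\,AV_k]$. This grows as the residual decreases. Greenbaum et al. [8] and Paige et al. [14] showed that orthogonality is lost completely only when GMRES has converged.

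The standard remedy is a second pass, analyzed by Giraud et al. [7]. Daniel et al. [4] omit it when the norm of the vector has dropped by less than a modest constant factor. Giraud and Langou [6] omit it when $\sum_{i\le k}|h_{ik}|$ is at most a fixed fraction of $\gamma_{k+1}$. Both rules exempt only steps with little cancellation.

Ruhe [15] identified MGS with a Gauss-Seidel sweep on the normal equations. Świrydowicz et al. [19] derived low-synchronization algorithms of this form. Thomas, Carson, Rozložník, Carr and Świrydowicz [20] apply two sweeps in GMRES. They relate the loss of orthogonality to the spectral radius of the Gauss-Seidel iteration matrix, and to the departure from normality of a triangular correction matrix.

A Gauss-Seidel sweep has a direction, and all of these sweeps run forward. The aim of this paper is to determine what one backward sweep does. Its iteration matrix has the same spectral radius, so one might expect no difference. In fact, for normal matrices, the inherited errors are no longer amplified.

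The closest earlier results concern Hermitian matrices. There a backward sweep is essentially the Lanczos recurrence followed by one reorthogonalization, a procedure analyzed by Paige [13] and Simon [17]. We borrow from Simon the use of a recurrence for the inner products under a semi-orthogonality assumption. Those analyses depend on $H_{k+1,k}$ being tridiagonal. For a normal matrix its upper triangle is in general full, and we know of no corresponding result.

### Contributions

Henrici's departure from normality [9] is $\mathrm{dep}(A)=(\|A\|_F^2-\sum_j|\lambda_j(A)|^2)^{1/2}$. In terms of the computed subdiagonal entries, define the growth factor

$$
G_k:=\max\Big\{\prod_{i=2}^k\Big(1+\frac{t_i}{\gamma_i}\Big):\ t_i\ge0,\ \sum_{i=2}^kt_i^2\le\mathrm{dep}(A)^2\Big\}. \tag{1.3}
$$

It is nondecreasing in $k$ and equals one for normal $A$. By the Cauchy-Schwarz inequality it is at most $\exp\big(\mathrm{dep}(A)(\sum_{i=2}^k\gamma_i^{-2})^{1/2}\big)$.

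Let $\gamma=\min_{2\le i\le m+1}\gamma_i$. We prove that, if $\mathcal O(\varepsilon)(G_m\|A\|_2/\gamma)^2<1$, then one backward sweep per step gives

$$
\|V_k^*v_{k+1}\|_2\le \mathcal O(\varepsilon)\,G_k\,\frac{\|A\|_2}{\gamma_{k+1}},\qquad k=1,\dots,m. \tag{1.4}
$$

Neither $\kappa(B_k)$ nor $\kappa(A)$ appears. For normal matrices, reversing the inner loop of MGS thus reduces the total loss of orthogonality to the local one, up to a polynomial factor and at no cost. This class includes unitary matrices and the complex diagonal matrices of Vandermonde with Arnoldi [3].

For normal matrices we also show that the threshold for reorthogonalization can be lowered from a constant to order $\sqrt\varepsilon$ while keeping the basis semi-orthogonal. Finally, we show that $G_k$ is attained, and that our one-step bound fails for every other fixed order of the projections.

Section 2 compares the two sweeps. Section 3 contains the rounding error analysis, and Section 4 applies it to GMRES. Section 5 gives the lower bounds, through floating-point examples that are analyzed by hand.

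*Notation.* An unmarked norm is the 2-norm, and $e_j$ is the $j$-th coordinate vector. For an $n\times n$ matrix $X$ and $2\le i\le n$, we write

$$
X_i^+=X_{1:i-1,\,i:n},\qquad X_i^-=X_{i:n,\,1:i-1}
$$

for the two off-diagonal blocks. The computed basis vectors are $\bar v_j$, and in the analysis $v_j=\bar v_j/\|\bar v_j\|$. Hence $V_k^*V_k=I+L_k+L_k^*$ with $L_k$ strictly lower triangular, and we set $\omega_k=\|L_k\|_F$. We fix a number $\alpha$ with $\|A\|_2\le\alpha\le\|A\|_F$. The symbol $\mathcal O(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times a fixed polynomial in $n$. We use the standard model of arithmetic [10], without underflow or overflow.

## 2. Forward and Backward Gram-Schmidt Algorithms

Projecting $z$ against the columns of $V_k$ amounts to solving $V_k^*V_kh=V_k^*z$ and forming $u=z-V_kh$. MGS replaces the Gram matrix by $I+L_k$. The following algorithm visits the same vectors in the opposite order.

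> **Algorithm 2.1. Backward sweep, $[h,u]=\mathrm{sweep}(V_k,z)$**
>
> 1. Set $u:=z$.
> 2. For $i=k,k-1,\dots,1$, set $h_i:=v_i^*u$ and then $u:=u-h_iv_i$.

Its output satisfies

$$
(I+L_k^*)h=V_k^*z,\qquad u=z-V_kh. \tag{2.1}
$$

One may also evaluate (2.1) directly, as in the low-synchronization algorithms of [19, 20]. Our upper bounds cover both forms. The saving is clearest for Algorithm 2.1, which takes $4nk$ real flops for real data and never forms $L_k$. A second pass doubles this work, and the higher-order correction matrices of [19, 20] require the inner products in $L_k$.

A forward sweep leaves $V_k^*u=-L_k^*h$, and a backward sweep leaves $V_k^*u=-L_kh$. Apart from new rounding errors, the Arnoldi vectors therefore satisfy

$$
\gamma_{k+1}\,v_i^*v_{k+1}=
\begin{cases}
-\sum_{j=i+1}^{k}(v_i^*v_j)\,h_{jk} & \text{(forward)},\\[2pt]
-\sum_{j=1}^{i-1}(v_i^*v_j)\,h_{jk} & \text{(backward)}.
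\end{cases}\tag{2.2}
$$

For fixed $i$, the first line is a recurrence in $k$ that feeds on its own output. In the second line, all the errors between $v_i$ and later vectors come from the errors between $v_i$ and earlier vectors. The latter were divided by $\gamma_i$ when $v_i$ was normalized, and they are passed on through the block $H_{1:i-1,\,i:k}$.

These two effects can be compared. Each row of a normal matrix $X$ has the same norm as the corresponding column. Summing the squares over the first $i-1$ indices gives the familiar identity

$$
\|X_i^+\|_F=\|X_i^-\|_F. \tag{2.3}
$$

If $X$ is also Hessenberg, the only nonzero entry of $X_i^-$ is $\gamma_i$. The block that passes the errors on is then small enough to undo the division. The next section turns this observation into a proof and extends it to non-normal matrices.

## 3. Rounding error analysis

We allow each Arnoldi step $l$ to use one or two backward sweeps. The first is applied to $Av_l$ and returns $h^{(l)}$ and $u_{l+1}$. The second, if present, is applied to $u_{l+1}$, and its coefficients are added to $h^{(l)}$. The output of the last sweep is $w_{l+1}$, and $\gamma_{l+1}$ is its computed norm.

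### Local errors

There is an $\eta=\mathcal O(\varepsilon)$ such that, whenever $\omega_l\le1/10$, a computed sweep satisfies

$$
z=V_lh+u+f,\qquad (I+L_l^*)h=V_l^*z+f',\qquad \|f\|,\|f'\|\le\eta\sigma. \tag{3.1}
$$

Here $\sigma=\alpha$ for a first sweep and $\sigma=\|u_{l+1}\|$ for a second sweep.

To verify this for Algorithm 2.1, note that $\bar v_i=v_i+\mathcal O(\varepsilon)$ and that the product $Av_l$ is computed with error $\mathcal O(\varepsilon)\alpha$. Each projection increases the norm of the working vector by at most a factor $1+\mathcal O(\varepsilon)$. Just before $v_i$ is visited, that vector is therefore $z-\sum_{j>i}h_jv_j+\mathcal O(\varepsilon)\sigma$. Its inner product with $v_i$ gives row $i$ of the second equation, and its final value gives the first equation. For the direct evaluation of (2.1), the same relations follow from the backward stability of triangular solves [10, Ch. 8], since $\|(I+L_l^*)^{-1}\|\le1/0.9$.

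We include the normalization error in the vector $f$ of the last sweep, so that $w_{l+1}=\gamma_{l+1}v_{l+1}$ exactly. Throughout, we take $\eta\ge50\varepsilon$ and assume $1000\,n\eta\le1$.

Fix a step $k$, write $\omega=\omega_k$ and $\mu=1/(100k)$, and assume

$$
\omega^2\le\mu,\qquad \gamma_i\ge400\,k^{3/2}\sqrt{G_k}\;\eta\alpha\quad(2\le i\le k). \tag{3.2}
$$

For $l\le k$ we have $\|I-V_l^*V_l\|\le\sqrt2/10$, so the singular values of $V_l$ lie in $[1/1.08,\,1.08]$. Multiplying the first equation of (3.1) by $V_l^*$ and using the second gives

$$
V_l^*u=-L_lh-f'-V_l^*f,\qquad \|h\|\le(\|V_l^*z\|+\eta\sigma)/0.9. \tag{3.3}
$$

For a first sweep it follows that

$$
\|h^{(l)}\|\le1.25\alpha,\qquad \|u_{l+1}\|\le2.4\alpha,\qquad \|V_l^*u_{l+1}\|\le(1.25\omega+2.1\eta)\alpha. \tag{3.4}
$$

After a second sweep we obtain

$$
\|V_l^*w_{l+1}\|\le1.12\,\omega\|V_l^*u_{l+1}\|+2.3\,\eta\|u_{l+1}\|\le6(\eta+\omega^2)\alpha. \tag{3.5}
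$$

Rounding the sum of the two coefficient vectors contributes at most $0.1\eta\alpha$ to the Arnoldi relation. With one sweep or two, therefore,

$$
AV_l=V_{l+1}H_{l+1,l}+F_l,\qquad \|F_l\|_F\le3.5\sqrt l\,\eta\alpha. \tag{3.6}
$$

### The recurrence for the inner products

The computed Hessenberg matrix is not exactly a projection of $A$, so we compare it with one that is. Let $V_k=Q_kR_k$ be the QR factorization with positive diagonal. Extend $Q_k$ to a unitary matrix $Q$, and put $C=Q^*AQ$.

The part $r_j$ of column $j$ of $R_k$ above the diagonal satisfies $R_{j-1}^*r_j=V_{j-1}^*v_j$. Hence $\sum_j\|r_j\|^2\le(1.08\,\omega)^2$. Since $r_{jj}^2=1-\|r_j\|^2$, it follows that

$$
\|V_k-Q_k\|_F\le1.1\,\omega,\qquad (1+\omega^2)^{-1}\le r_{jj}\le1. \tag{3.7}
$$

By (3.6),

$$
AQ_{k-1}=Q_k\,(R_kH_{k,k-1}R_{k-1}^{-1})+F_{k-1}R_{k-1}^{-1}.
$$

The matrix in parentheses is Hessenberg, with subdiagonal entries $\hat\gamma_i=\gamma_ir_{ii}/r_{i-1,i-1}$. The last term has Frobenius norm at most $4\sqrt k\,\eta\alpha$. Using (3.2) and (3.7), we obtain for $2\le i\le k$

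$$
C_i^-=\hat\gamma_i\,e_1e_{i-1}^T+E_i,\qquad |\hat\gamma_i-\gamma_i|\le\mu\gamma_i,\qquad \sqrt{G_k}\,\|E_i\|_F\le\mu\gamma_i. \tag{3.8}
$$

Next, (3.1) gives

$$
h^{(l)}-C_{1:l,\,l}=-L_l^*h^{(l)}+f'+(V_l^*Av_l-Q_l^*Aq_l).
$$

By (3.4) and (3.7), this vector has norm at most $(3.5\omega+\eta)\alpha$. In (3.3) it is multiplied by $L_l$, so

$$
\|V_l^*u_{l+1}+L_lC_{1:l,\,l}\|\le6(\eta+\omega^2)\alpha. \tag{3.9}
$$

For $1\le i\le l\le k$, define $p_{il}=v_i^*w_{l+1}$ if $l<k$, and $p_{ik}=v_i^*u_{k+1}$. For $j<i$, the $(i,j)$ entry of $L_k$ is $p_{j,i-1}^*/\gamma_i$. Let $\delta_l=0$ if $l<k$ and step $l$ used two sweeps, and let $\delta_l=1$ otherwise. Then (3.5) and (3.9) combine into

$$
p_{il}=-\frac{\delta_l}{\gamma_i}\sum_{j<i}p_{j,i-1}^*\,C_{jl}+\Xi_{il},\qquad \|\Xi\|_F\le6\sqrt k\,(\eta+\omega^2)\alpha. \tag{3.10}
$$

The matrix $\Xi$ is upper triangular, and the first term is absent for $i=1$.

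### Propagation of the errors

The recurrence (3.10) keeps its form under diagonal scaling. Given $g_2,\dots,g_k\ge1$, put

$$
d_j^2=\prod_{i=2}^{\min(j,k)}g_i,\qquad D=\mathrm{diag}(d_1,\dots,d_n),\qquad Z=DCD^{-1}.
$$

Let $Y$ be the upper triangular matrix with entries $Y_{il}=p_{il}/(d_id_l)$. Then

$$
Y_{il}=-\frac{\delta_l}{\gamma_i\sqrt{g_i}}\sum_{j<i}Y_{j,i-1}^*\,Z_{jl}+\frac{\Xi_{il}}{d_id_l}.
$$

Suppose that $\|Z_{1:i-1,\,i:k}\|\le\theta_i\gamma_i\sqrt{g_i}$ with $\theta_i\ge1$. Row $i$ of $Y$ is then bounded by column $i-1$:

$$
\|Y_{i,:}\|\le\theta_i\|Y_{:,i-1}\|+\|\Xi_{i,:}\|.
$$

Consider $\Phi_i=\|Y_{1:i,\,i:k}\|_F$. Passing from $i-1$ to $i$ removes column $i-1$ from this block and adds row $i$. Thus

$$
\Phi_i^2=\big(\Phi_{i-1}^2-\|Y_{:,i-1}\|^2\big)+\|Y_{i,:}\|^2,
$$

where the term in parentheses is nonnegative. The triangle inequality in $\mathbb R^2$ gives

$$
\Phi_i\le\theta_i\Phi_{i-1}+\|\Xi_{i,:}\|,\qquad \Phi_1\le\|\Xi_{1,:}\|.
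$$

Since $\Phi_k$ is the norm of the last column of $Y$, we conclude that

$$
\|V_k^*u_{k+1}\|\le d_k^2\,\Phi_k\le\sqrt k\,\|\Xi\|_F\prod_{i=2}^kg_i\theta_i. \tag{3.11}
$$

### Balancing and the departure from normality

It remains to choose the scaling. We use a one-sided form of Osborne's balancing [12]: choose $g\in[1,\infty)^{k-1}$ to minimize $\|Z\|_F^2$. By (3.8), $\ell_i:=\|C_i^-\|_F\ge(1-2\mu)\gamma_i>0$. Also $\|Z_i^-\|_F^2\ge g_i\ell_i^2$, so a minimizer exists. Because

$$
g_i\frac{\partial}{\partial g_i}\|Z\|_F^2=\|Z_i^-\|_F^2-\|Z_i^+\|_F^2,
$$

the minimizer satisfies

$$
\|Z_i^+\|_F\le\|Z_i^-\|_F,\qquad\text{with equality if }g_i>1. \tag{3.12}
$$

This takes the place of (2.3).

To bound the $g_i$, let $\pi_{jl}=d_l^2/d_j^2$ for $j<l$. This is the product of those $g_i$ for which $j<i\le l$. With sums over the same indices,

$$
\pi_{jl}-1\ge\sum_i(g_i-1),\qquad 1-\pi_{jl}^{-1}\le\sum_i(1-g_i^{-1}).
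$$

The matrix $Z$ is similar to $A$, so Schur's inequality gives $\|Z\|_F^2\ge\sum_j|\lambda_j(A)|^2$. Therefore

$$
\begin{aligned}
\mathrm{dep}(A)^2&\ge\|C\|_F^2-\|Z\|_F^2
=\sum_{j<l}\Big[(\pi_{jl}-1)|Z_{jl}|^2-(1-\pi_{jl}^{-1})|Z_{lj}|^2\Big]\\
&\ge\sum_{i=2}^k\Big[(g_i-1)\|Z_i^+\|_F^2-(1-g_i^{-1})\|Z_i^-\|_F^2\Big]\\
&=\sum_{i=2}^k\frac{(g_i-1)^2}{g_i}\|Z_i^-\|_F^2\ \ge\ \sum_{i=2}^k(g_i-1)^2\ell_i^2.
\end{aligned}
$$

The last equality uses (3.12). The numbers $t_i=(g_i-1)\ell_i$ are thus admissible in (1.3), and

$$
d_k^2=\prod_{i=2}^k\Big(1+\frac{t_i}{\ell_i}\Big)\le(1-2\mu)^{-k}G_k\le\frac{G_k}{0.98}.
$$

Finally, (3.12) and (3.8) give

$$
\|Z_i^+\|\le\|Z_i^-\|_F\le\sqrt{g_i}\,\hat\gamma_i+d_k\|E_i\|_F\le(1+3\mu)\gamma_i\sqrt{g_i}.
$$

We may therefore take $\theta_i=1+3\mu$ in (3.11). Since $6e^{0.03}/0.98<7$, we have proved the following one-step bound.

**Theorem 3.1.** *Suppose that each step before step $k$ used one or two backward sweeps, and that (3.2) holds. Then the first backward sweep of step $k$ satisfies*

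$$
\|V_k^*u_{k+1}\|\le7k\,G_k\,(\eta+\omega_k^2)\,\alpha. \tag{3.13}
$$

Compare this with (3.4). The inherited loss of orthogonality now enters only to second order, as it does in (3.5) after a second sweep.

### Loss of orthogonality

Now let every step use one sweep. Put $\chi_k=\alpha(\sum_{i=2}^k\gamma_i^{-2})^{1/2}$ and assume

$$
14\,m\,G_m\,\chi_m\sqrt\eta\le1. \tag{3.14}
$$

We show by induction that $\gamma_{k+1}\|V_k^*v_{k+1}\|\le14kG_k\eta\alpha$ for $k\le m$. If this holds for the steps before $k$, then summing the squares gives

$$
\omega_k\le14mG_m\eta\chi_k\le\sqrt\eta.
$$

For $i\le m$ we also have $\gamma_i\ge\alpha/\chi_m\ge14mG_m\sqrt\eta\,\alpha$. Since $1000n\eta\le1$, both parts of (3.2) hold. Theorem 3.1 with $\omega_k^2\le\eta$ completes the induction. One more summation gives the main result.

**Theorem 3.2.** *Let $m\le n$ Arnoldi steps be performed with one backward sweep each. Suppose that $\gamma_2,\dots,\gamma_{m+1}$ are positive and that (3.14) holds. Then*

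$$
\|V_k^*v_{k+1}\|\le14k\,G_k\,\eta\,\frac{\alpha}{\gamma_{k+1}}\quad(k\le m),\qquad
\|I-V_{m+1}^*V_{m+1}\|_F\le20m\,G_m\,\eta\,\chi_{m+1}.
$$

*If $A$ is normal, then $G_k=1$ for all $k$.*

The same proof has three further consequences.

First, the computation enters only through (3.1). After enlarging $\eta$, we may replace $A$ by any matrix within $\mathcal O(\varepsilon)\|A\|$ of it. A matrix that is normal to working precision can thus be treated as normal.

Second, both theorems remain true with $G_k$ replaced throughout by $\prod_{i=2}^k(1+\|A-A^*\|_2/\gamma_i)$, which can be much smaller for large, nearly Hermitian matrices. To see this, take $g_i=1$ in (3.11) and use $\|C_i^+\|\le(1+2\mu)\gamma_i+\|A-A^*\|_2$.

Third, one may apply the argument for (3.11) directly to (3.3), with $g_i=1$ and the computed $H$ in place of $C$. For any $A$, one sweep per step and $\omega_k\le1/10$, this gives the a posteriori bound

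$$
\gamma_{k+1}\|V_k^*v_{k+1}\|\le2.1\,k\eta\alpha\prod_{i=2}^k\max\Big\{1,\frac{\|H_{1:i-1,\,i:k}\|}{\gamma_i}\Big\}.
$$

## 4. Backward Gauss-Seidel GMRES

For a normal matrix, (3.14) can fail only if some $\gamma_i/\alpha$ is of order $\sqrt\varepsilon$ or smaller, up to a polynomial factor. Algorithm 4.1 adds a second sweep below a threshold $\tau$, which may be set at this level. Its parameters satisfy

$$
m\le n,\qquad 14m^{3/2}\sqrt\eta\le\tau\le1,\qquad \tau_0=400m^{3/2}\eta. \tag{4.1}
$$

> **Algorithm 4.1. Backward Gauss-Seidel GMRES**
>
> 1. Set $\rho:=\|b\|$ and $v_1:=b/\rho$.
> 2. For $k=1,\dots,m$:
>    - Compute $[h,u_{k+1}]:=\mathrm{sweep}(V_k,Av_k)$ and set $w_{k+1}:=u_{k+1}$.
>    - If $\|u_{k+1}\|<\tau\alpha$, compute $[h',w_{k+1}]:=\mathrm{sweep}(V_k,u_{k+1})$ and set $h:=h+h'$.
>    - Set $H_{1:k,k}:=h$ and $\gamma_{k+1}:=\|w_{k+1}\|$.
>    - If $\gamma_{k+1}<\tau_0\alpha$, leave the loop. Otherwise accept $v_{k+1}:=w_{k+1}/\gamma_{k+1}$.
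> 3. Minimize $\|\rho e_1-H_{k+1,k}y\|$ by Givens rotations and return $x_k:=V_ky$.

### Selective second sweep

Let $A$ be normal and put $\nu=14m\eta/\tau$. We claim that every accepted vector satisfies $\|V_k^*v_{k+1}\|\le\nu$.

If this holds before step $k$, then $\omega_k\le\sqrt m\,\nu\le\sqrt\eta$. The exit test guarantees the second part of (3.2). Theorem 3.1 therefore gives $\|V_k^*u_{k+1}\|\le14m\eta\alpha$. If step $k$ uses one sweep, then $\gamma_{k+1}\ge\tau\alpha$, and the claim follows.

Suppose that step $k$ uses two sweeps and that $v_{k+1}$ is accepted. Since $\gamma_{k+1}\ge\tau_0\alpha$, we have $\|V_k^*u_{k+1}\|\le0.035\,\gamma_{k+1}/\sqrt m$. Applying (3.1) and (3.3) to the second sweep gives

$$
\|u_{k+1}\|\le\gamma_{k+1}+1.23\|V_k^*u_{k+1}\|+2.3\,\eta\|u_{k+1}\|,
$$

so $\|u_{k+1}\|\le1.1\gamma_{k+1}$. The first inequality of (3.5) now yields

$$
\|V_k^*v_{k+1}\|\le0.04\,\nu+2.6\,\eta\le\nu,
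$$

because $\nu\ge14\eta$. This proves the claim.

In particular, the accepted vectors are linearly independent. If $m=n$, the exit test must therefore be met at some step $k\le n$.

### The Arnoldi residual

Suppose that $\omega_{k+1}\le1/10$, as is the case for every accepted vector above. Put $\Delta A=-F_kV_k^\dagger$, where $V_k^\dagger$ is the pseudoinverse. By (3.6),

$$
(A+\Delta A)V_j=V_{j+1}H_{j+1,j}\quad(j\le k),\qquad \|\Delta A\|_F\le4\sqrt k\,\eta\alpha.
$$

Thus $V_j$ spans the $j$-th Krylov space of $A+\Delta A$ and $v_1$, and

$$
\rho v_1-(A+\Delta A)V_jy=V_{j+1}(\rho e_1-H_{j+1,j}y).
$$

The minimal Arnoldi residual is therefore within a factor $1.08$ of the residual norm of exact GMRES for $(A+\Delta A)x=\rho v_1$, where $\rho v_1=b+\mathcal O(\varepsilon)\|b\|$. This comparison is relative, so it remains valid far below the level $\varepsilon\rho$. It excludes the stagnation from loss of linear independence that [20] avoids with a second sweep.

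### Backward stability

We finish with an argument of the kind used by Drkošová et al. [5]. Let the exit test be met at step $k$, and let $H_k$ be the square part of $H_{k+1,k}$. Then $AV_k=V_kH_k+\mathcal O(\varepsilon)\|A\|$, which implies

$$
\sigma_{\min}(H_k)\ge0.8\,\sigma_{\min}(A)-\mathcal O(\varepsilon)\|A\|.
$$

The vector $\bar y$ computed by Givens rotations is the exact least squares solution after normwise relative perturbations of size $\mathcal O(\varepsilon)$ in the matrix and the right-hand side [10, Chs. 19–20]. Let $K$ be the square part of the perturbed matrix and $c^*$ its last row, so that $\|c\|=\mathcal O(\varepsilon)\|A\|$. Split the perturbed residual in the same way into $s$ and $s_0$.

The normal equations read $K^*s+cs_0=0$. If $\mathcal O(\varepsilon)\kappa(A)<1$, then $\|c\|<\sigma_{\min}(K)$, and hence

$$
\|s\|\le|s_0|\le\mathcal O(\varepsilon)(\rho+\|A\|\|\bar y\|).
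$$

A bound of the same form follows for $\|\rho e_1-H_k\bar y\|$. The computed solution is $\bar x_k=V_k\bar y+\mathcal O(\varepsilon)\|\bar y\|$, so $\|\bar y\|\le2\|\bar x_k\|$. Consequently

$$
\|b-A\bar x_k\|\le\|V_k(\rho e_1-H_k\bar y)\|+\mathcal O(\varepsilon)(\|b\|+\|A\|\|\bar y\|)\le\mathcal O(\varepsilon)(\|b\|+\|A\|\|\bar x_k\|).
$$

We collect the results of this section.

**Theorem 4.1.** *Let $A$ be normal and let (4.1) hold. Every basis accepted by Algorithm 4.1 satisfies*

$$
\|I-V_{k+1}^*V_{k+1}\|_F\le20m^{3/2}\eta/\tau.
$$

*The corresponding minimal Arnoldi residuals are within a factor $1.08$ of the residual norms of exact GMRES for data at relative distance $\mathcal O(\varepsilon)$ from $A$ and $b$. If $m=n$ and $\mathcal O(\varepsilon)\kappa(A)<1$, the returned solution satisfies $\beta(\bar x_k)=\mathcal O(\varepsilon)$.*

## 5. Floating-Point Examples

The examples use binary arithmetic with rounding to nearest, one sweep per step, and projections applied one at a time. The dimension is fixed and $\varepsilon\to0$. The plain symbol $O(\cdot)$ allows constants that depend on the fixed data. Šimonová and Tichý [18] observed that the Arnoldi process computes exactly for a Hessenberg matrix with starting vector $e_1$. We perturb that situation so as to introduce one known error, and then follow it.

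### The growth factor is attained

Let $T$ be tridiagonal with $T_{11}=1$ and all other diagonal entries zero. Let $T_{i,i-1}=a_i$ and $T_{i-1,i}=c_i=a_i+t_i$ be fixed dyadic rationals in $(0,2]$, with $a_2=1$ and $t_i\ge0$. The matrix $T$ is diagonally similar to a symmetric matrix with off-diagonal entries $\sqrt{a_ic_i}$. Hence $\mathrm{dep}(T)^2=\sum_it_i^2$. With $\zeta=\varepsilon/4$, take

$$
A=T-\zeta a_3(e_3e_1^T+e_1e_3^T),\qquad b=e_1+\zeta e_2. \tag{5.1}
$$

The computed norm of $b$ is one, so $\bar v_1=b$. The product $A\bar v_1$ rounds to $e_1+e_2$. The coefficient $1+\zeta$ rounds to one, and so does $1-\zeta$. Thus $\bar v_2=e_2$ and $\bar v_1^T\bar v_2=\zeta$. The second step of the backward algorithm gives $\bar v_3=e_3+s_3e_2+O(\varepsilon^2)$, with $s_3=-c_2\zeta/a_3$.

We show by induction that $\bar v_k=e_k+s_ke_{k-1}+O(\varepsilon^2)$ for $k\ge3$, where $s_k=O(\varepsilon)$. Every scalar in the following calculation is either $O(\varepsilon)$ or within $O(\varepsilon^2)$ of a fixed dyadic rational. In both cases, rounding changes it by only $O(\varepsilon^2)$. We have

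$$
A\bar v_k=a_{k+1}e_{k+1}+a_ks_ke_k+c_ke_{k-1}+O(\varepsilon)e_{k-2}+O(\varepsilon^2).
$$

Up to second-order terms, the projection against $\bar v_k$ has coefficient $(a_k+c_k)s_k$ and leaves $-c_ks_k$ in position $k$. The next two projections clear positions $k-1$ and $k-2$, and the remaining coefficients are $O(\varepsilon^2)$. Hence $\gamma_{k+1}=a_{k+1}+O(\varepsilon^2)$ and $s_{k+1}=-c_ks_k/a_{k+1}$. This completes the induction and gives

$$
\gamma_{k+1}\,|v_k^Tv_{k+1}|=\frac\varepsilon4\prod_{i=2}^k\Big(1+\frac{t_i}{a_i}\Big)+O(\varepsilon^2). \tag{5.2}
$$

The product is the one maximized in (1.3). For example, take $n=k+1$, all $a_i=1$, $t_2=\dots=t_k=t$ and $t_{k+1}=0$. By the arithmetic-geometric mean inequality, $G_k\to(1+t)^{k-1}$ as $\varepsilon\to0$. Since $\|A\|\le4$, the first bound of Theorem 3.2 is attained up to a polynomial factor. For $t=1$ the error doubles at every step.

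### The forward sweep on a symmetric matrix

In (5.1), let $c_i=a_i$, with $a_i=1$ for even $i$ and $a_i=2$ for odd $i$. Then $A$ is symmetric, and by Theorem 3.2 the backward sweep loses only $\mathcal O(\varepsilon)$ orthogonality.

Now apply ordinary MGS. The first three steps give $\bar v_2=e_2$, $\bar v_3=e_3$ and $\bar v_4=e_4-2\zeta e_1$. Suppose that $\bar v_j=e_j+s_je_1+O(\varepsilon^2)$, with $s_j=O(\varepsilon)$, for $3\le j\le k$, where $k\ge4$. Then

$$
A\bar v_k=s_k(e_1+e_2)+a_ke_{k-1}+a_{k+1}e_{k+1}+O(\varepsilon^2).
$$

The first two projections remove $s_k(e_1+e_2)$. The projection against $\bar v_{k-1}$ then puts $-a_ks_{k-1}$ back into position one. All other coefficients, and all rounding errors, are $O(\varepsilon^2)$. Hence $s_{k+1}=-a_ks_{k-1}/a_{k+1}$, and

$$
|v_1^Tv_{2j}|=2^{\,j-3}\varepsilon+O(\varepsilon^2).
$$

The forward sweep amplifies the error exponentially, although $A$ is normal and $\|A\|/\gamma_i\le4$ at every step.

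### Every other order

Suppose that steps $1,\dots,k-1$ use the backward order and that step $k\ge2$ uses some other fixed order. Then there is an $i<k$ such that step $k$ visits $v_i$ before $v_{i+1}$.

Take $n=k$, and let $t$ be a power of two with $\varepsilon/32<t^2\le\varepsilon/8$. Define

$$
We_j=e_{j+1}\quad(j\ne i,k),\qquad We_i=e_1+te_{i+1},\qquad We_k=e_{i+1}-te_1,
$$

and $P=I+t(e_{i+1}e_i^T-e_ie_{i+1}^T)$. Both matrices have orthogonal columns of norm $1+O(t^2)$. Let $A$ be the entrywise rounding of $P(I+W)P^T$, and let $b=Pe_1$. Then $A$ is within $\mathcal O(\varepsilon)$ of the identity plus an orthogonal matrix, so it is normal to working precision.

The first $i-1$ steps give $\bar v_j=e_j$ for $j<i$ and $\bar v_i=e_i+te_{i+1}$. At step $i$, the computed product is

$$
z=\bar v_i+\bar v_1+te_{i+1}+O(t^2).
$$

For small $\varepsilon$ we have $|tz_{i+1}|<\varepsilon z_i/2$, so the coefficient $z_i+tz_{i+1}$ rounds to $z_i$. The sweep therefore clears the first $i$ entries exactly and leaves $te_{i+1}+O(t^2)$. It follows that

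$$
\gamma_{i+1}=t+O(t^2),\qquad \bar v_{i+1}=e_{i+1}+O(t),\qquad v_i^Tv_{i+1}=t+O(t^2).
$$

For $i+1<j\le k$, induction gives $\bar v_j=e_j+O(t)$ and $\gamma_j=1+O(t)$. Row $i$ of $L_k$ is zero, so (3.3) shows that $v_i^Tv_j=O(\varepsilon)$ for these $j$. Moreover $\omega_k^2=O(\varepsilon)$, and (3.2) holds for the nearby normal matrix. By Theorem 3.1, a backward sweep at step $k$ would give $\|V_k^Tu_{k+1}\|=O(\varepsilon)$.

In any order, the working vector is orthogonal to $v_i$, up to $O(\varepsilon)$, just after $v_i$ is visited. Hence

$$
v_i^Tu_{k+1}=-\sum_{j\text{ visited after }i}(v_i^Tv_j)\,h_{jk}+O(\varepsilon).
$$

In the given order this sum contains $j=i+1$, and all its other terms are $O(\varepsilon)$. Since $A\bar v_k=e_k+e_{i+1}+O(t)$, we have $h_{i+1,k}\ge1-O(t)$. Therefore

$$
\|V_k^Tu_{k+1}\|\ge\sqrt{\varepsilon/32}-O(\varepsilon).
$$

Thus, among orders fixed in advance, only the backward order satisfies (3.13) with $G_k=1$ for all matrices that are normal to working precision. This remains true if $7k$ is replaced by any function of the dimension.

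## 6. Conclusions

The direction of the Gauss-Seidel sweep matters in the Arnoldi process because each sweep determines the Gram matrix seen by later ones. A backward sweep passes errors through the upper off-diagonal blocks of the Hessenberg matrix. For normal matrices, these blocks are no larger than the corresponding subdiagonal entries. Under condition (3.14), one sweep then gives orthogonality that does not depend on the convergence of GMRES. A second sweep at the steps with severe cancellation gives a backward stable method for every numerically nonsingular normal matrix.

For non-normal matrices, the amplification is bounded by the factor (1.3), and this factor is attained. The backward sweep is therefore not a safe general replacement for MGS. We have not optimized the polynomial factors or the thresholds, and we report no numerical experiments. The extension to block Arnoldi remains open, since (2.3) controls only a Frobenius norm and does not immediately offset the inverse of a subdiagonal block.
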